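# Choosing the Shadow Prices in Generalized Linear Programming Without Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In a 1982 paper [7], Gugenheim and Shapiro asked what the master problem values of generalized linear programming (Dantzig-Wolfe decomposition) converge to when the primal problem has no interior solution. It was known from [2] and [10] that the limit is the dual value $d$ if the shadow prices have a convergent subsequence. The main theorem of [7] settles the case of one nonnegative constraint. From a feasible but non-optimal start, the values tend to $d$ exactly when a certain ratio is bounded below or, equivalently, when the dual has an optimal solution. No criterion is given there for several constraints.

With several constraints, the outcome can depend on which optimal shadow prices of the master are used. The purpose of this paper is to determine when, and how, they can be chosen so that the values tend to $d$. Our main result, Theorem 6, gives a necessary and sufficient condition for this to be possible from every start, where a start may contain artificial columns. It holds for any number of constraints, with no sign restriction or constraint qualification, and in the setting of [7] it reduces to the condition found there. When a certain cone of multipliers has an interior point, as it does for any number of nonnegative constraints, the condition is just dual attainment. An explicit price rule then solves the primal and the dual in finitely many iterations, with an explicit bound (Theorem 3). The rule extends to a wider class of problems if a certain subspace is known (Theorem 7).

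We also show that these qualifications cannot simply be removed. With two constraints, dual attainment is not sufficient in general, and no rule that sees only the generated columns succeeds whenever success is possible (Theorem 4). Nor can the rule of [7], which takes the smallest optimal price, be retained. With ten nonnegative constraints, convex semialgebraic data and an attained dual, it is undecidable whether least-norm prices drive the values to $d$ (Theorem 5).

Several of our tools are classical. The link between bounded ratios and multipliers is due to Gale [5], and restriction to a minimal face is the facial reduction of Borwein and Wolkowicz [1]. Our rule adapts the center of gravity method of Levin [9] and Newman [12]. Interior optimal prices were proposed as a way of stabilizing column generation by Rousseau, Gendreau and Feillet [14]. Simulation of machines by piecewise affine maps of the plane is standard [8]. Results in the spirit of Theorem 5 include the PSPACE-hardness of predicting the path of the simplex method [4] and of Wolfe's method [3], both of which are finite algorithms.

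## 2. Review

We first fix notation and recall the two results being extended. The primal problem is

$$v=\min\{f(x): g(x)\le 0,\ x\in X\},\tag{P}$$

where $X\subseteq R^n$ is non-empty and compact, and $f:X\to R$ and $g:X\to R^m$ are continuous. Its dual is

$$d=\sup_{u\ge0}L(u),\qquad L(u)=\min_{x\in X}\{f(x)+ug(x)\},\tag{D}$$

and $d\le v$. Norms are Euclidean. A *column* is a point $(y,c)$ of

$$C=\operatorname{conv}\{(g(x),f(x)):x\in X\}+R^{m+1}_+ .$$

It is *artificial* if it is not of the form $(g(x),f(x))$. The infimum of $c+uy$ over $C$ is $L(u)$ if $u\ge0$, and $-\infty$ otherwise. Let $Y$ be the projection of $C$ on the $y$ coordinates. We assume throughout that $0\in Y$, since otherwise no master problem has a finite value.

At iteration $K$ the method holds a finite set $S_K$ of columns and solves the master problem

$$d^K=\max_{u\ge0}\ \min_{(y,c)\in S_K}\{c+uy\}=\min\{c:(y,c)\in\operatorname{conv}S_K,\ y\le0\}.\tag{1}$$

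It selects an optimal price $u^K$, finds $x^{K+1}\in X$ minimizing $f+u^Kg$, and adds $(g(x^{K+1}),f(x^{K+1}))$ to $S_K$.

A *start* is a finite set $S_1$ of columns for which $d^1$ is finite. A *run* is any sequence of iterations from a start. For convenience, a run continues even after $L(u^K)=d^K$. The values $d^K$ are non-increasing and at least $d$, and the run *converges* if $d^K\to d$.

**Theorem 1 (Dantzig [2], Magnanti, Shapiro and Wagner [10]):** We have $d=\min\{c:(0,c)\in C\}$. A run converges if $\{u^K\}$ has a convergent subsequence.

**Theorem 2 (Gugenheim and Shapiro [7, Theorem 4 and Corollary 1]):** Let $m=1$, let $g\ge0$ on $X$, and let $u^K$ always be the smallest optimal price. These are equivalent:

(i) The ratio $(f(x)-d)/g(x)$ is bounded below where $g(x)>0$.

(ii) (D) has an optimal solution.

(iii) From every starting point $x^1$ with $g(x^1)=0$, the prices converge to an optimal solution of (D).

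When they fail, $d^K=f(x^1)$ for all $K$.

## 3. Solution of the Solid Cone Case

In this section we assume that the cone

$$W=\{w\ge0: wg(x)\ge0\text{ for all }x\in X\}$$

has an interior point. It then contains a ball of radius $\rho\in(0,1]$ about a unit vector $w^*$, so that

$$w^*y\ge\rho|y|\qquad\text{for all }y\in Y.\tag{2}$$

For example, if $g\ge0$, then $W=R^m_+$ and we may take $\rho=m^{-1/2}$.

By (2), a convex combination of columns with $y\le0$ uses only columns with $y=0$. Hence $d^K=\min\{c:(0,c)\in S_K\}$. To generate such a column we want a price deep inside $W$. The master does not know $W$, but it supplies the outer estimate

$$P_K=\{w\ge0:\ |w|\le1,\ wy\ge0\text{ for all }(y,c)\in S_K\}.$$

This set contains the ball of radius $\rho/2$ about $w^*/2$. Its centroid $w^K$ is an interior point, so $w^Ky>0$ for every column of $S_K$ with $y\ne0$. Therefore

$$u^K=t_Kw^K,\qquad t_K=\max\Big\{2^K,\ \max_{(y,c)\in S_K,\ y\ne0}\frac{d^K-c}{w^Ky}\Big\}\tag{3}$$

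is optimal in (1). We call (3) the *centroid rule*. It requires no knowledge of $w^*$ or $\rho$. The following lemma limits how often its direction can be poor.

**Lemma 1:** Let $P_1\supseteq P_2\supseteq\cdots$ be compact convex subsets of the unit ball of $R^r$, each containing a ball of radius $\rho/2$. Let $w^K$ be the centroid of $P_K$, and let $y^K$ satisfy $wy^K\ge0$ for all $w\in P_{K+1}$. Call $K$ *exceptional* if $w^Ky^K<\rho|y^K|/(10r)$. At most $4r\ln(2/\rho)$ indices are exceptional.

Proof: Let $K$ be exceptional. Then $y^K\neq0$, and we put $\hat y=y^K/|y^K|$. The set $P_{K+1}$ is covered by

$$\{w\in P_K:w\hat y\ge w^K\hat y\}\quad\text{and}\quad\{w\in P_K:0\le w\hat y\le\rho/(10r)\}.$$

By Grünbaum's theorem [6], a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e<0.64$ of its volume. This bounds the first set.

The width of $P_K$ in the direction $\hat y$ is at least $\rho$. Given a section orthogonal to $\hat y$, the body contains the two cones joining that section to a minimizer and a maximizer of $w\hat y$. Each section therefore has $(r-1)$-volume at most $r\operatorname{vol}(P_K)/\rho$, and the second set has volume at most $\operatorname{vol}(P_K)/10$.

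Thus $\operatorname{vol}P_{K+1}\le\frac34\operatorname{vol}P_K$. If there are $N$ exceptional indices, then $(\rho/2)^r\le(3/4)^N$, which gives the bound. ||

**Theorem 3:** Suppose $W$ has an interior point. Then $v=d$. In every run of the centroid rule, $L(u^K)\to d$ and every limit point of $\{x^K\}$ is optimal in (P). Moreover, the following are equivalent.

(i) $h(x)=(f(x)-d)/|g(x)|$ is bounded below where $g(x)\ne0$.

(ii) $L(u^*)=d$ for some $u^*\ge0$.

(iii) Every run of the centroid rule reaches an iteration $K$ at which $x^{K+1}$ is optimal in (P) and $L(u^K)=d^{K+1}=d$.

If they hold, the first such iteration satisfies

$$K\le1+4m\ln(2/\rho)+\log_2(1+10m|u^*|/\rho).$$

If they fail, then $d^K=d^1$ for all $K$ in every run, however the prices are chosen.

Proof: Apply Lemma 1 with $y^K=g(x^{K+1})$. For all but finitely many $K$,

$$d\ge L(u^K)\ge f(x^{K+1})+2^K\rho\,|g(x^{K+1})|/(10m).$$

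Hence $g(x^K)\to0$, and every limit point of $\{x^K\}$ is feasible with cost at most $d\le v$. It follows that $v=d$, that the limit points are optimal, and that $f(x^K)$ and $L(u^K)$ tend to $d$.

(i) ⟹ (ii): Suppose $h\ge-\kappa$ with $\kappa\ge0$, and put $u^*=\kappa w^*/\rho$. By (2), $f+u^*g\ge f+\kappa|g|\ge d$ on $X$.

(ii) ⟹ (iii): We have

$$f(x^{K+1})+u^Ky^K=L(u^K)\le d\le f(x^{K+1})+u^*y^K,$$

so $w^Ky^K\le2^{-K}|u^*||y^K|$. Thus every $K$ with $y^K\ne0$ and $2^K>10m|u^*|/\rho$ is exceptional. By Lemma 1, $y^K=0$ for some $K$ within the stated bound. At that iteration $x^{K+1}$ is feasible, and $d\le d^{K+1}\le f(x^{K+1})=L(u^K)\le d$.

(iii) ⟹ (i): If $L(u^K)=d$, then $h\ge-|u^K|$.

Finally, in any run the master value can fall only when $g(x^{K+1})=0$. In that case $L(u^K)=f(x^{K+1})\ge v=d$, so (ii) holds. ||

The bound counts iterations in exact arithmetic, and does not include the work of computing centroids.

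## 4. Three Counter Examples

The first example shows that, without the assumption on $W$, dual attainment need not allow even one convergent run. Take

$$X=[0,1]\times[-1,1],\qquad f(x)=(x_1+x_2)^2,\qquad g(x)=(x_1^2,\ x_2).$$

Then $L(0)=d=v=0$. Start with the points $(0,-1)$ and $(0,\frac12)$. Their terms in (1) are $1-u_2$ and $\frac14+\frac12u_2$. So $d^1=\frac12$, and $u_2=\frac12$ is forced as long as the value remains $\frac12$.

At such a price, the minimum of $f+ug$ on the edge $x_1=0$ is at $x_2=-\frac14$, where the derivative with respect to $x_1$ is $-\frac12$. Every generated point therefore has $x_1>0$, and cannot carry weight in (1). Hence $d^K=\frac12$ for all $K$ in every run.

The second example shows that good prices may exist and yet be impossible to find. By a *rule* we mean a function that selects an optimal price from the list of columns obtained so far. It may also depend, measurably, on a random seed.

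**Theorem 4:** For every rule there is a problem with $m=2$ and $d=v=0$, and a start, such that with probability one $d^K=1$ for all $K$. Yet at every iteration some optimal price of the master would give $d^{K+1}=0$.

Proof: Let $a\in(0,1)$. For each nonzero integer $j$, choose a rational vector $y^j\in R^2$ with

$$(1,a)y^j>0,\qquad |y^j-(a,-1)/j|\le1/j^2.$$

Let $X_a\subset R^3$ consist of the points $(y^j,y^j_1)$, the origin and $(0,0,1)$. This set is compact. Put $g(x)=(x_1,x_2)$ and $f(x)=x_3$, and start from $(0,0,1)$. Since $(1,a)y^j>0$, the master value is 1 until the origin is generated.

The Lagrangean value of the $j$th point is $(u_1+1,u_2)y^j$. On the ray $u_2=a(u_1+1)$, $u_1\ge0$, these values are all positive. There the origin is the only minimizer, and $L(u)=0=d=v$. Sufficiently distant points of the ray are optimal in any master with value 1. Off the ray, $(u_1+1,u_2)(a,-1)\ne0$. Some $j$ then gives a negative value, and the origin is not generated.

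All generated columns are rational, whatever $a$ is, and there are only countably many finite lists of rational columns. For each list, the ratio $u_2/(u_1+1)$ produced by the rule takes at most countably many values with positive probability. Choose $a$ outside all these values. With probability one, the rule never selects a price on the ray. ||

The third example concerns the direct extension of the rule in Theorem 2, which takes the optimal price of least norm. For $m=1$ and semialgebraic data with rational coefficients, Theorem 2 and Tarski's decision procedure [15] determine whether this rule converges. For larger $m$ we make the generated columns carry out a computation.

**Theorem 5:** From any two-counter machine and initial configuration, one can compute a problem (P) with the following properties.

(a) $m=10$, the set $X$ is compact, convex and semialgebraic over the rationals, and $f$ and $g$ are linear.

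(b) $g\ge0$ on $X$, $d=v=0$, and (D) has an optimal solution.

(c) The least-norm rule has a unique run from a specified point $x^1$ with $g(x^1)=0$. If the machine halts, then $d^K=0$ for large $K$. Otherwise $d^K=1$ for all $K$.

Consequently, convergence of the least-norm rule is undecidable for problems satisfying (a) and (b).

Proof: The machine has states $q=0,\dots,N-1$ and counters $n_1,n_2\geq0$. In each state it halts, or increments a counter, or tests a counter and decrements it if it is positive. The next state depends on the current state and the result of any test. Halting is undecidable [11].

Encode a configuration as

$$s=\Big(\frac{2q+\alpha}{2N},\ \beta\Big),\qquad\alpha=2^{-n_1},\quad\beta=2^{-n_2},$$

and let $s^0$ encode the initial one. Let $\Sigma\subset[0,1]^2$ be the set obtained by letting $\alpha$ and $\beta$ range over $[0,\frac12]\cup\{1\}$. It is a finite union of disjoint closed boxes, some degenerate. A machine step is affine on each box, and so defines a continuous map $\Phi:\Sigma\to[0,1]^2$. On the boxes of halting states put $\Phi(s)=s$ and $\chi(s)=1$. Elsewhere put $\chi(s)=0$.

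Label the ten constraints by three single coordinates $a_0,a_1,a_2$, three pairs $b_0,b_1,b_2$, and one flag. Subscripts are taken modulo 3, and $\mathbf 1=(1,1)$. For a phase $i\in\{0,1,2\}$, a point $s\in\Sigma$ and $\tau\ge0$, let $z(i,s,\tau)=(y,c)$ have cost $c=-\tau^3$ and the following nonnegative entries.

| $a_i$ | $a_{i-1}$ | $a_{i+1}$ | $b_i$ | $b_{i+1}$ | $b_{i-1}$ |
|---|---|---|---|---|---|
| $\tau^3$ | $\tau^4$ | $\tau^7\lvert s\rvert^2$ | $2\tau^7(\mathbf 1-s)$ | $\tau^4\Phi(s)$ | $0$ |

The flag entry is $\tau^3$ if $i=0$, zero if $i=1$, and $\tau^4\chi(s)$ if $i=2$.

Let $Z\subset R^{11}$ consist of all $z(i,s,\tau)$ with $0\le\tau\le\frac19$, together with $x^1=(0,1)$ and $x^2=z(0,s^0,\frac18)$. Put $X=\operatorname{conv}Z$, $g(y,c)=y$ and $f(y,c)=c$. The set $Z$ is compact, and a description of $X$ is computable by Carathéodory's theorem and quantifier elimination [15]. The origin is feasible, and $L=0$ when all ten prices equal 1. This proves (a) and (b).

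For (c), it suffices to minimize over $Z$, because a unique minimizer of a linear function on $Z$ is also its unique minimizer on $X$. The first price is 0, and it generates $x^2$. We claim that, until the origin is generated, the following hold at each iteration $K\ge2$:

- The newest column is $(y,c)=z(i,s,\tau)$, with $i\equiv K-2$, $s=\Phi^{K-2}(s^0)$ and $0<\tau\le\frac18$. Earlier generated columns have larger $\tau$.
- $d^K=1$, and $u^K=\lambda y$ with $\lambda=(1+\tau^3)/|y|^2$.

The vector $\lambda y$ is nonnegative, and is the point of least norm in the halfspace $c+uy\ge1$. So the claim holds for $K=2$.

Assume it holds for $K$. Since $\tau^6\le|y|^2\le2\tau^6+4\tau^8+12\tau^{14}\le3\tau^6$, we have

$$\tfrac13\tau^{-6}\le\lambda\le2\tau^{-6}.\tag{4}$$

The prices of $a_i$ and $a_{i-1}$ are at least $\lambda\tau^4>1$. Hence every nonzero point of phase $i$ or $i-1$ has a positive Lagrangean value. The points $x^1$ and $x^2$ have values at least 1, because they are in the master.

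Put $p=\Phi(s)$, which lies in $\Sigma$. Multiplying out, the Lagrangean value of $z(i+1,s',\sigma)$ is

$$-\theta\sigma^3+\lambda\tau^3\sigma^4+\lambda\tau^4\sigma^7\big(|s'-p|^2+\gamma\big),\tag{5}$$

where $\gamma=2p\mathbf 1-|p|^2\ge0$ and

$$\theta=\begin{cases}1-\lambda\tau^7|s|^2,& i=0,1,\\ 1-\lambda\tau^7|s|^2-\lambda\tau^4\chi(s),& i=2.\end{cases}$$

If $i=2$ and $\chi(s)=1$, then $\theta<0$. The origin is the unique minimizer, and $d^{K+1}=0$. All later prices are 0 or, more precisely, the least-norm solution of the master at level 0. We return to this below.

Otherwise (4) gives $\frac12\le\theta\le1$. For each $\sigma>0$, (5) is minimized only at $s'=p$. With $s'=p$ it is a strictly convex function of $\sigma^3$, and is negative for small $\sigma>0$. So there is a unique minimizer $(y',c')=z(i+1,p,\sigma)$, and $\sigma>0$. Its value is negative, which implies

$$\sigma<\frac1{\lambda\tau^3}\le3\tau^3<\tau.$$

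Put $\lambda'=(1+\sigma^3)/|y'|^2$. Each earlier generated column $(\bar y,\bar c)$ has entries at least $\tau^4$ in two of $a_0,a_1,a_2$, and $y'$ has entries at least $\sigma^4$ in two of them. These pairs overlap. Applying (4) to $\lambda'$, we get

$$\lambda'y'\bar y\ge\frac{\tau^4}{3\sigma^2}>\frac1{27\tau^2}>2,$$

so $\bar c+\lambda'y'\bar y>1$. Thus the least-norm point of the newest halfspace satisfies all the older constraints at level 1. Since $x^1$ bounds the value by 1, we have $d^{K+1}=1$ and $u^{K+1}=\lambda'y'$. This proves the claim.

A halting configuration is fixed by $\Phi$, so it appears in phase 2 at most two iterations after it is reached. The origin is therefore generated if and only if the machine halts. From then on the master value is 0 whatever is generated. Uniqueness in (c) is asserted only up to that iteration, at which (P) has been solved. ||

By Theorem 3, the centroid rule solves all these problems within a number of iterations that does not depend on the machine.

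## 5. The General Case

We now drop the assumption on $W$. Define

$$T=\{\lambda y:\lambda\ge0,\ y\in Y\},\qquad V=T\cap(-T).$$

Then $T$ is a convex cone containing $R^m_+$, and $V$ is a subspace. An interior solution gives $V=R^m$, while in Section 3 we had $V=\{0\}$. Let $Q$ be the orthogonal projection on $V^\perp$. The *reduced master* is (1) with only those columns of $S_K$ that have $y\in V$.

**Lemma 2:** (a) The reduced master has value $d^K$. (b) A run converges if $g(x^{K+1})\in V$ for infinitely many $K$.

Proof: (a) Suppose $\sum\lambda_ky^k+s=0$ with $\lambda_k\ge0$ and $s\ge0$. Each term lies in $T$, and so does its negative, which is the sum of the other terms. Hence $y^k\in V$ whenever $\lambda_k>0$.

(b) Let $I$ be the set of these indices. For $K\in I$, write $(y^K,c^K)=(g(x^{K+1}),f(x^{K+1}))$ and $p^K=u^K-Qu^K$. These columns are bounded. For $j<K$ in $I$,

$$d\le d^K\le c^j+p^Ky^j=L(u^j)+(p^K-p^j)y^j\le d+(p^K-p^j)y^j.\tag{6}$$

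If $\{p^K\}$ has a convergent subsequence, then (6) gives $d^K\to d$.

Otherwise, thin out $I$ so that $|p^K|\to\infty$ and $p^K/|p^K|\to\bar p\in V$. Dividing (6) by $|p^K|$ shows that $\bar py^j\ge0$ for all $j\in I$. On the other hand $-\bar p\in T$, so there is a column $(-\varepsilon\bar p,c)$ with $\varepsilon>0$. Therefore

$$c^K+p^Ky^K=L(u^K)\le c-\varepsilon p^K\bar p.$$

Dividing by $|p^K|$ gives $\limsup\bar py^K\le-\varepsilon$, a contradiction. ||

The issue is thus whether optimal prices can generate columns in $V$. For $u\ge0$, define

$$L_V(u)=\inf\{c+uy:(y,c)\in C,\ y\in V\},$$

$$A(u)=\{u'\ge0:\ u'-u\in V^\perp,\ L(u')=L_V(u)\},$$

$$h_u(y,c)=\frac{c+uy-L_V(u)}{|Qy|}\qquad\text{for }(y,c)\in C,\ y\notin V.$$

If $u'\geq0$ and $u'-u\in V^\perp$, then $L(u')\le L_V(u')=L_V(u)$. Hence $A(u)$ is convex. If $V=\{0\}$, Theorem 1 gives $L_V\equiv d$, and $A(u)$ is the optimal set of (D).

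**Theorem 6:** For problem (P) with any number of constraints, the following are equivalent.

(i) For every $u\ge0$, the function $h_u$ is bounded below, and $h_u(y^j,c^j)\to+\infty$ whenever $-Qy^j/|Qy^j|$ converges to a point of $QT$.

(ii) For every $u\ge0$, the set $A(u)$ is non-empty, and $\sup\{u'y:u'\in A(u)\}=+\infty$ for every $y\in Y\setminus V$.

(iii) An optimal price can be assigned to each master so that every run using these prices converges, whatever the start and whichever Lagrangean minimizers are taken.

(iv) From every start, artificial columns being allowed, at least one run converges.

If they fail, then for every sufficiently large $\delta$ there is a start from which every run has $d^K=\delta>d$ for all $K$.

Proof: We prove (i) ⟺ (ii) and then (ii) ⟹ (iii) ⟹ (iv) ⟹ (ii).

(i) ⟺ (ii): Fix $u\geq 0$. For $\xi\in V^\perp$, put

$$\varphi(\xi)=\inf\{\lambda(c+uy-L_V(u)):\ \lambda\ge0,\ (y,c)\in C,\ \lambda Qy=\xi\}.$$

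This function is convex and positively homogeneous, and $\varphi(0)=0$. At a unit vector $\xi$, it is the infimum of $h_u$ over the columns with $Qy/|Qy|=\xi$.

Let $p\in V^\perp$. The inequality $-p\xi\le\varphi(\xi)$ holds for all $\xi$ exactly when $c+(u+p)y\ge L_V(u)$ on $C$, that is, when $u+p\in A(u)$. In that case $h_u\ge-|p|$.

Conversely, suppose $h_u$ is bounded below. Then $\varphi$ is proper. The closure of a proper positively homogeneous convex function is proper, and is the support function of the set of its linear minorants [13, Theorem 7.4 and Corollary 13.2.1]. So $A(u)\ne\emptyset$, and

$$\sup\{-p\xi:u+p\in A(u)\}=\liminf_{\xi'\to\xi}\varphi(\xi'),$$

where $\xi'=\xi$ is allowed on the right.

The unit vectors of $-QT$ are the vectors $\xi=-Qy/|Qy|$ with $y\in Y\setminus V$. For such a vector, the left side is infinite exactly when $u'y$ is unbounded above on $A(u)$. The right side is infinite exactly when $h_u(y^j,c^j)\to+\infty$ along every sequence with $Qy^j/|Qy^j|\to\xi$.

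(ii) ⟹ (iii): Let $b$ be optimal in the reduced master. By Lemma 2(a), every $u\in A(b)$ satisfies $c+uy\ge d^K$ for the columns of $S_K$ with $y\in V$.

For each remaining column, $c+uy$ is unbounded above on $A(b)$, and is bounded below there by $L_V(b)$. Take one point of $A(b)$ for each such column, making its value sufficiently large, and average these points. We obtain a point of $A(b)$ at which all the remaining columns have $c+uy>d^K$. Since these inequalities are strict, they also hold at some $u^K$ in the relative interior of $A(b)$. This $u^K$ is optimal in (1).

Let $x$ minimize $f+u^Kg$. The affine function $u\mapsto f(x)+ug(x)$ is at least $L_V(b)$ on $A(b)$, with equality at the relative interior point $u^K$. It is therefore constant on $A(b)$, and (ii) forces $g(x)\in V$. Lemma 2(b) now gives convergence.

(iii) ⟹ (iv): This is immediate.

(iv) ⟹ (ii): Suppose (ii) fails at $u$. We construct the start described in the last sentence of the theorem. Let $B$ consist of 0 and the vectors $\pm\varepsilon e^k$, where the $e^k$ form a basis of $V$. For small $\varepsilon>0$ we have $B\subset Y$. For all large $\delta>d$, the points

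$$(y,\ \delta-uy),\qquad y\in B,$$

are columns, and we put them in $S_1$. If $A(u)\ne\emptyset$, there is a column $(\bar y,\bar c)$ with $\bar y\notin V$ for which $u'\bar y$ is bounded above on $A(u)$. In that case we add it to $S_1$, and take $\delta$ so large that $\bar c+u'\bar y<\delta$ on $A(u)$.

Suppose no column in $V$ has yet been generated. The reduced master maximizes $\delta+\min_{y\in B}(u'-u)y$ over $u'\ge0$. So $d^K=\delta$, and every optimal price satisfies $u^K-u\in V^\perp$.

Moreover $u^K\notin A(u)$, either because $A(u)$ is empty or because $\bar c+u^K\bar y\ge\delta$. Thus $L(u^K)<L_V(u^K)$, which implies $g(x^{K+1})\notin V$. By induction, $d^K=\delta$ for all $K$. ||

For $m=1$ and $g\ge0$, we have $V=\{0\}$ and $T=R_+$. The second clauses of (i) and (ii) are then automatic, and the first clauses are those of Theorem 2. Artificial columns are needed only in the proof of necessity. We do not claim that (i) is necessary when starts are restricted to points of $X$.

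The prices in (iii) depend on knowledge of $L$. The centroid rule removes this dependence under a relative form of the assumption of Section 3. We always have $W\subseteq V^\perp$, since $W$ is the dual cone of $T$. Suppose that $W$ has an interior point relative to $V^\perp$. This holds whenever $T$ is closed, and in particular when $g$ is affine and $\operatorname{conv}X$ is a polytope.

Let $b^K$ be the least-norm optimal price of the reduced master, and let $w^K$ be the centroid of $P_K\cap V^\perp$ in $V^\perp$. As before, $w^Ky>0$ for the columns of $S_K$ with $y\notin V$. Therefore

$$u^K=b^K+t_Kw^K,\qquad t_K=\max\Big\{2^K,\ \max_{(y,c)\in S_K,\ y\notin V}\frac{d^K-c-b^Ky}{w^Ky}\Big\}\tag{7}$$

is optimal in (1). It is determined by $K$, the columns and $V$.

**Theorem 7:** Suppose $W$ has an interior point relative to $V^\perp$. Then each of the following is equivalent to the properties in Theorem 6.

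(a) For every $u\ge0$, $h_u(g(x),f(x))$ is bounded below over the $x\in X$ with $g(x)\notin V$.

(b) For every $u\ge0$, $A(u)$ is non-empty.

(c) Every run of rule (7) converges.

Proof: Property (i) of Theorem 6 implies (a), and (c) implies (iv). It remains to show (a) ⟹ (b) ⟹ (c). If $V=R^m$, then $A(u)=\{u\}$ and (c) follows from Lemma 2(b). So let $r=\dim V^\perp\ge1$, and let $W$ contain a ball of $V^\perp$ of radius $\rho\in(0,1]$ about a unit vector $w^*$. Then $w^*y\ge\rho|Qy|$ on $Y$.

(a) ⟹ (b): If $-\kappa\le0$ is a lower bound in (a), then $u+\kappa w^*/\rho\in A(u)$.

(b) ⟹ (c): Suppose a run does not converge. By Lemma 2(b), it generates only finitely many columns in $V$. Hence $b^K$ is eventually a constant $b$. Take $\bar u\in A(b)$. For large $K$, the vector $y=g(x^{K+1})$ lies outside $V$, and

$$f(x^{K+1})+u^Ky=L(u^K)\le L_V(b)=L(\bar u)\le f(x^{K+1})+\bar uy.$$

It follows that $w^KQy\le2^{-K}|\bar u-b||Qy|$. Apply Lemma 1 in $V^\perp$ to the sets $P_K\cap V^\perp$ and the vectors $Qg(x^{K+1})$. Every large $K$ is exceptional, which is impossible. ||

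The first example of Section 4 fails these conditions because $A((0,\frac12))$ is empty, although its dual optimum is attained. In the second example $V=\{0\}$, the set $A(u)$ is the ray $u_2=a(u_1+1)$, and $(1,a)y>0$ on $Y\setminus\{0\}$. It therefore satisfies Theorem 6(ii). By Theorem 4, the assumption on $W$ in Theorem 7 cannot be omitted, even if (7) is replaced by any other deterministic or randomized rule that knows $V$.
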